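# Limits of multi-way set enumeration under balance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The subtensors whose average weight reaches a threshold can be enumerated with polynomial delay. Georgii, Tsuda and Schölkopf, who proved this, also proposed balance constraints, which impose the threshold on every slice of a pattern, or on its lower-order slices and fibers. We determine how far output-sensitive enumeration extends to these constraints. Unless P = NP, the balanced clusters of a weighted three-way tensor cannot be listed in time polynomial in the combined size of input and output. For weights with logarithmically many bits, the same holds unless FPT = W[1]. We then classify every choice of constrained slice types, for every fixed tensor order. Apart from two explicit tractable families, no choice admits an output-polynomial algorithm unless P = NP. The hard choices fall into two classes. If the constrained slice types are the cliques of a threshold graph, weights of logarithmic precision allow enumeration in output-quasi-polynomial time. In all other cases, NP-hardness already occurs for binary tensors, with the density threshold given as part of the input.

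**Keywords** Tensor · Balanced cluster · Dense pattern enumeration · Output-polynomial time · Threshold graph

## 1 Introduction

A dense cluster in a multi-way array consists of one set of instances per dimension, chosen such that the induced subarray has a large average weight. An average can hide weak members. In an array of measurements indexed by genes, tissues and time points, a dense cluster may contain a gene that is inactive throughout. It is therefore natural to require a large average for each gene, each tissue and each time point of the cluster separately. Such a cluster is called *balanced*. One can also be more specific, and require for example that each gene has a large average in each tissue.

Georgii et al. (2011) enumerate all dense clusters with polynomial delay by reverse search. They obtain the balanced clusters by filtering this output, and they suggest constraints on lower-order slices and fibers as a further option. A 3 × 3 example in their Sect. 5.2 shows that a balanced cluster need not arise from another one by adding a single instance. This excludes one search strategy. It leaves open whether some other algorithm can list the balanced clusters without paying for the dense clusters that the filter discards.

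We settle this question for every choice of constraints. Throughout, the order of the tensor is fixed. There are three contributions.

1. We construct arbitrarily large balanced three-way tensors in which every other balanced cluster has at most three instances per dimension.
2. We deduce that balanced clusters in weighted three-way tensors have no output-polynomial enumeration algorithm unless P = NP. This holds at every fixed rational threshold in (0, 1). The reduction uses weights with polynomially many bits; logarithmically many suffice under the assumption FPT ≠ W[1].
3. We divide all possible families of slice constraints into four types. The first admits reverse search. The second admits output-polynomial enumeration, but no reduction map. The third is NP-hard, yet output-quasi-polynomial for weights of logarithmic precision. The fourth is NP-hard for binary data with the threshold as part of the input.

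After a survey of related work in Sect. 2, Sect. 3 recalls dense cluster enumeration. Section 4 proves the lower bound for balanced clusters, and Sect. 5 gives the classification. Section 6 carries the lower bound over to symmetric tensors, and Sect. 7 discusses its scope. The longer proofs are collected in the appendices.

## 2 Related work

Reverse search is due to Avis and Fukuda (1996). Uno (2010) used it to list the dense vertex sets of a graph, and Georgii et al. (2011) extended the method to weighted tensors. The latter paper is the closest to ours, and we use its definitions.

For graphs, balance corresponds to the degree-based notion of a quasi-clique. Pei et al. (2005) and Zeng et al. (2006) mine quasi-cliques in collections of graphs. Finding a largest quasi-clique is NP-hard (Pastukhov et al. 2018), and so is testing maximality (Sanei-Mehri et al. 2018). These results do not exclude an efficient listing of *all* solutions. For comparison, a largest clique is hard to find, although all cliques can be listed with polynomial delay. A lower bound for listing requires hard inputs with few solutions, and this is the main difficulty in our constructions.

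For n-ary relations, Cerf et al. (2013) bound the absolute number of missing tuples in each slice. That condition is inherited by subpatterns, whereas the relative condition studied here is not. We are not aware of an earlier output-sensitive lower bound for balanced clusters, or of a classification by constraint type.

Several of our tools are classical. Lower bounds obtained by stopping an enumeration algorithm early go back to Lawler et al. (1980). Threshold graphs were characterized by Chvátal and Hammer (1977). Lemma 5 is a weighted variant of the sunflower lemma of Erdős and Rado (1960), and it uses their induction on frequently occurring elements. The two tractable types rest on the reduction map of Georgii et al. (2011) and on the exchange property of minimum cuts, which Flake et al. (2000) used to find web communities. We include these two types to make the classification self-contained and claim no novelty for them.

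## 3 Dense cluster enumeration

### 3.1 Clusters and excess

Let $V_1,\dots,V_n$ be disjoint non-empty sets of instances, with $N$ instances in total, and write $[n]=\{1,\dots,n\}$. The input consists of a rational array $W$ indexed by $V_1\times\dots\times V_n$ and a rational threshold $\theta>0$.

A *cluster* is a tuple $U=(U_1,\dots,U_n)$ of non-empty sets $U_i\subseteq V_i$. We identify it with their union. Its *entries* are the elements of $U_1\times\dots\times U_n$, and its *cardinality* is $\sum_i|U_i|$. It is *trivial* if it has one entry, and *dense* if its entries have average weight at least $\theta$.

An *excess array* $A$ is an integer array that is a positive multiple of $W-\theta$. A set of entries has average weight at least $\theta$ exactly if its sum in $A$ is non-negative. Values and sums will refer to $A$. The input has *precision* $b$ if all values have modulus less than $2^b$.

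Every integer array $A$ is an excess array for every rational $\theta\in(0,1)$: take $W=\theta+\varepsilon A$, with $\varepsilon>0$ small enough that all weights lie in $[0,1]$. We can therefore specify constructions in terms of $A$.

### 3.2 Reduction maps

A *reduction map* for a family of solutions turns each non-trivial solution into another solution by removing one instance. If the solutions can be recognized and the map evaluated in polynomial time, reverse search lists the solutions with polynomial delay. We use the following result.

**Fact 1** (Georgii et al. 2011, Lemma 1) *Every non-trivial dense cluster contains an instance whose removal leaves a dense cluster. Any instance whose slice has minimum total weight has this property.*

### 3.3 Output-sensitive complexity

Let $s$ be the input length and $K$ the number of solutions. An algorithm is *output-polynomial* if its total running time is $(s+K)^{O(1)}$. It is *output-quasi-polynomial* if its total running time is $2^{(\log(s+K))^{O(1)}}$. Polynomial delay implies output-polynomial time.

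**Lemma 1** *Let $c$ be a constant. Suppose that a family of solution clusters can be listed in output-polynomial time on some class of inputs. Then, on this class, the existence of a solution of cardinality greater than $c$ can be decided in polynomial time. The analogous statement holds for quasi-polynomial time.*

*Proof* If no such solution exists, then $K\le (N+1)^c$. Run the algorithm for the time it is allowed when $K=(N+1)^c$. If it stops, inspect its output. Otherwise, answer yes. □

The same proof applies to algorithms that list only the inclusion-maximal solutions, or only the solutions that cannot be extended by one instance. All our lower bounds therefore cover these variants too.

## 4 Multi-way balanced cluster enumeration

### 4.1 Problem definition

**Definition 1** (Balanced cluster) The *slice* of an instance $u$ in a cluster $U$ is the set of entries of $U$ that contain $u$. The cluster is *balanced* if the slice of each of its instances has a non-negative sum.

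Every non-negative entry is a balanced cluster. To keep the number of solutions small, we must prevent these entries from combining freely. This requires many negative entries, and a large solution has to absorb all of them. The following construction achieves both aims with geometrically decreasing values.

### 4.2 A tensor without intermediate solutions

Let $k\ge1$, $L=5k$ and $d=2k+1$. We define a $d\times d\times d$ array $T_k$ whose instances are arranged in *levels* $0,\dots,L$.

Level 0 consists of three *hubs* $h_1,h_2,h_3$, one per dimension. Level $\ell\ge1$ contains one instance in each dimension of the set

$$
\{1,2\},\ \{3\},\ \{1\},\ \{2\},\ \{3\}\qquad\text{for}\quad \ell\equiv1,\ 2,\ 3,\ 4,\ 0 \pmod 5,
$$

respectively. The two instances of level $5i-4$ are called $x_i$ and $y_i$. The level of an entry is the largest level of its three instances.

Each level $\ell$ has a distinguished entry $e_\ell$, its *link* (Fig. 1). We put $e_0=(h_1,h_2,h_3)$ and $e_1=(x_1,y_1,h_3)$. For $\ell\ge2$, the link consists of all instances of levels $\ell-1$ and $\ell$, completed by a hub if a dimension is missing. For $\ell\ge2$ there is also a *correction entry*, which consists of the instances of level $\ell$, completed by hubs. All other entries are *ordinary*.

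| Level | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | … |
|---|---|---|---|---|---|---|---|---|---|
| Dimension 1 | $h_1$ | $x_1$ | | • | | | $x_2$ | | |
| Dimension 2 | $h_2$ | $y_1$ | | | • | | $y_2$ | | |
| Dimension 3 | $h_3$ | | • | | | • | | • | |
| Hubs in the link | all | $h_3$ | none | $h_2$ | $h_3$ | $h_1$ | none | none | |

**Fig. 1** The first levels of $T_k$. Any five consecutive links together contain all three hubs

Let $\nu_\ell\le d^2$ be the number of level-$\ell$ entries through an instance of level $\ell$. This number is the same for $x_i$ and $y_i$, because dimensions 1 and 2 have equally many instances up to their level. Put

$$
a_\ell=(3d^2)^{L+1-\ell}\quad(0\le\ell\le L+1),\qquad \sigma_\ell=1\quad(\ell<L),\qquad \sigma_L=-1 .
$$

An entry of level $\ell$ has the value

$$
\begin{cases}
a_\ell & \text{if it is the link,}\\
-2a_{\ell+1} & \text{if it is ordinary,}\\
-a_\ell+2(\nu_\ell-2)a_{\ell+1}-\sigma_\ell & \text{if it is the correction entry.}
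\end{cases}
\tag{1}
$$

The ordinary entries make each level depend on its predecessor. Once all earlier levels are present, the correction entry leaves a deficit of 1, which only the next link can cover.

**Lemma 2** *Every slice of $T_k$ has a positive sum. Every balanced cluster other than the whole array has at most three instances in each dimension.*

*Proof* See Appendix A. □

For large $k$, the whole array is thus out of reach of any search that builds balanced clusters by adding a bounded number of instances, or by merging a bounded number of earlier solutions. This conclusion needs no complexity assumption.

### 4.3 Complexity

**Theorem 1** *Fix a rational $\theta\in(0,1)$, and consider three-way tensors with rational weights in $[0,1]$.*

1. *It is NP-complete to decide whether there is a balanced cluster of cardinality greater than 9. Hence the balanced clusters cannot be listed in output-polynomial time unless P = NP.*
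2. *Unless FPT = W[1], they cannot be listed in output-polynomial time even if all excess values are integers of modulus at most $N^2$.*

*Proof* Membership in NP is clear. Let $H$ be a simple graph and $k\ge3$. We encode the question whether $H$ has a clique on $k$ vertices.

In $T_k$, replace $x_i$ and $y_i$ by copies $x_i^v$ and $y_i^v$, one for each $v\in V(H)$. An entry is *forbidden* if it contains copies $x_i^v$ and $y_j^w$ such that

- $i=j$ and $v\ne w$, or
- $i\ne j$ and $vw\notin E(H)$.

Forbidden entries get the value $-M$, where $M=2a_0|V(H)|$. All other entries inherit their value from $T_k$. The construction takes polynomial time.

Each link has at most $|V(H)|$ copies that are not forbidden, so the positive entries sum to less than $M$. A balanced cluster $U$ has a non-negative total sum and therefore contains no forbidden entry.

No value is zero, so every instance of $U$ lies in a positive entry of $U$. Every link through $x_i$ contains $y_i$, and conversely. Hence $U$ contains a copy of $x_i$ exactly if it contains a copy of $y_i$. Any such pair of copies lies in an entry of $U$, so their labels agree. It follows that $U$ has at most one copy of each instance. It is therefore a copy of a balanced cluster of $T_k$, with the same values.

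If $U$ has more than nine instances, Lemma 2 shows that it is a copy of the whole of $T_k$. The labels of $x_1,\dots,x_k$ are then pairwise adjacent in $H$. Conversely, a $k$-clique selects a copy of $T_k$ without forbidden entries. This copy is balanced and has $6k+3\ge21$ instances. Together with Lemma 1, this proves the first statement.

For the second statement, first add isolated vertices to $H$ until $|V(H)|\ge2a_0$. All values then have modulus at most $M\le N^2$. Since $a_0$ depends only on $k$, an output-polynomial algorithm would, by Lemma 1, decide the clique problem in time $f(k)$ times a polynomial in the size of the original graph. This problem is W[1]-complete (Downey and Fellows 1995). □

## 5 Extensions to lower-order slices and fibers

### 5.1 Balance schemes

For $I\subseteq[n]$, an *$I$-slice* of $U$ is obtained by fixing one instance of $U_i$ for each $i\in I$ and taking all entries of $U$ that contain these instances. The $\emptyset$-slice is the whole cluster. The slices with $|I|=n-1$ are its *fibers*.

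If all $I$-slices have non-negative sums, so do all $I'$-slices with $I'\subseteq I$. The following definition therefore covers every choice of constrained slice types.

**Definition 2** (Balance scheme) A *balance scheme* is a non-empty family $\Delta$ of subsets of $[n]$ that is closed under taking subsets. A cluster is *$\Delta$-balanced* if all its $I$-slices with $I\in\Delta$ have non-negative sums.

A dimension $i$ is *constrained* if $\{i\}\in\Delta$. Let $G_\Delta$ be the graph on the constrained dimensions whose edges are the two-element members of $\Delta$. The scheme is *conformal* if every clique of $G_\Delta$ belongs to $\Delta$.

A *threshold graph* is a graph that can be built one vertex at a time, with each new vertex adjacent to all earlier vertices or to none of them. Equivalently, no four vertices induce two disjoint edges, a path, or a cycle (Chvátal and Hammer 1977).

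**Definition 3** (Type of a scheme) A scheme $\Delta$ has

- *type I* if it is conformal and $G_\Delta$ is complete;
- *type II* if it is conformal and $G_\Delta$ has exactly one non-adjacent pair;
- *type III* if it is conformal and $G_\Delta$ is a threshold graph with at least two non-adjacent pairs;
- *type IV* otherwise.

**Table 1** Examples of balance schemes

| Requirement | Maximal members of $\Delta$ | Type |
|---|---|---|
| Dense cluster | $\emptyset$ | I |
| Every entry reaches the threshold | $[n]$ | I |
| Balanced submatrix | $\{1\},\{2\}$ | II |
| Submatrix balanced in each selected layer | $\{1,3\},\{2,3\}$ | II |
| Balanced cluster, $n\ge3$ | all singletons | III |
| Dense slices in one dimension, dense fibers along it | $\{1\},\{2,3\}$ | III |
| All fibers dense, $n\ge3$ | all sets of size $n-1$ | IV |
| Two disjoint pairs of dimensions | $\{1,2\},\{3,4\}$ | IV |

Let $\mathrm{LARGE}(\Delta)$ be the problem of deciding whether there is a $\Delta$-balanced cluster of cardinality greater than $n+13$. It belongs to NP.

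**Theorem 2** *Fix $n$ and a balance scheme $\Delta$. Let $K$ be the number of $\Delta$-balanced clusters.*

1. *For type I, these clusters can be listed with polynomial delay by reverse search. No scheme of another type has a reduction map on all inputs.*
2. *For type II, they can be listed in output-polynomial time.*
3. *For type III, $\mathrm{LARGE}(\Delta)$ is NP-complete for rational weights, so there is no output-polynomial algorithm unless P = NP. For inputs of precision $b$, the clusters can be listed in time*
$$2^{(b+\log N+\log(K+1))^{O(1)}} .\tag{2}$$
4. *For type IV, $\mathrm{LARGE}(\Delta)$ is NP-complete for binary tensors with a threshold $\theta=1/q$, where the integer $q\le N^2$ is part of the input. These inputs admit no output-polynomial algorithm unless P = NP. They admit no output-quasi-polynomial algorithm unless every problem in NP has a quasi-polynomial algorithm.*

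The rest of this section proves the theorem. For the lower bounds, we can pass to any subset $J$ of the dimensions. Indeed, if every dimension outside $J$ has a single instance, $\Delta$-balance is the same as balance for the *restriction* $\{I\in\Delta:I\subseteq J\}$. The extra instances increase all cardinalities by $n-|J|$.

### 5.2 Tractable schemes

**Lemma 3** *A scheme has a reduction map on all inputs exactly if it has type I, and in that case the map can be evaluated in polynomial time. For type II, every non-trivial solution is a one-instance extension of a solution or the union of two smaller solutions.*

*Proof* See Appendix B. □

This proves statement 1. For type II, start with the non-negative entries. Form all one-instance extensions and all pairwise unions of listed clusters, and keep each new cluster that is $\Delta$-balanced. By Lemma 3, this process finds every solution. It performs $O(N^n+KN+K^2)$ tests, which proves statement 2.

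### 5.3 Hardness for type III

Two disjoint non-adjacent pairs, with all other pairs among their vertices adjacent, would induce a four-cycle. The graph of a type III scheme therefore has two non-adjacent pairs with a common vertex. After renumbering, the restriction to their three dimensions has the maximal members $\{1\},\{2\},\{3\}$ or $\{1\},\{2,3\}$.

The first case is covered by the proof of Theorem 1, which separates cardinality at most 9 from cardinality at least 21. The second case needs another construction.

**Lemma 4** *For the three-way scheme with maximal members $\{1\}$ and $\{2,3\}$, it is NP-hard to decide whether there is a solution of cardinality greater than 16. This holds even if the third dimension has only two instances.*

*Proof* See Appendix C. □

Adding $n-3$ single-instance dimensions gives the hardness claim in statement 3.

### 5.4 Bounded precision

The values in these two constructions span many orders of magnitude. We now show that, for type III, a large solution with few orders of magnitude always contains many small solutions.

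**Definition 4** (Sunflower) A *sunflower* is a set of at least two entries that, in each dimension, either all agree or are pairwise distinct. The dimensions of the second kind are its *petal dimensions*. The *span* of a set of entries is the smallest cluster that contains them.

Define polynomials $R_n$ by

$$
R_1(\beta,m)=m,\qquad R_n(\beta,m)=16\,n\,\beta\,m^n\,R_{n-1}(2n\beta,m)^2 .
$$

**Lemma 5** *Let $\beta\ge1$ and $m\ge2$ be integers. Let $E$ be a set of at least $R_n(\beta,m)$ entries of an $n$-way array. Suppose that the entries of the array carry non-negative costs that vanish on $E$ and sum to at most $\beta|E|$. Then $E$ contains a sunflower with $m$ members whose span has total cost less than 1.*

*Proof* See Appendix D. □

We apply this with $E$ a set of positive entries of similar value, and with the negative entries as costs. The structure of threshold graphs lets us arrange that no member of $\Delta$ contains two petal dimensions. Every non-empty subset of the sunflower then spans a solution.

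**Lemma 6** *Let $\Delta$ have type III. There is a polynomial $g$, depending only on $n$, with the following property. If the excess array has precision $b$ and no zero values, and $m\ge2$, then every $\Delta$-balanced cluster of cardinality at least $g(b,m)$ contains at least $2^{m-1}$ $\Delta$-balanced clusters of cardinality at most $nm$.*

*Proof* See Appendix E. □

The enumeration algorithm first replaces $A$ by $2N^nA+1$. This removes all zeros, preserves the solutions, and raises the precision to $b'=b+O(\log N)$.

For $m=2,3,\dots$, it then counts the solutions of cardinality at most $nm$ by exhaustive search. It stops at the first $m$ for which there are fewer than $2^{m-1}$. This happens with $m\le\log_2(K+1)+2$. By Lemma 6, every solution has cardinality less than $g(b',m)$, so one more exhaustive search finds them all. The total time satisfies (2), which completes statement 3.

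### 5.5 Hardness for type IV

Suppose first that $\Delta$ is not conformal. A minimal clique of $G_\Delta$ outside $\Delta$ gives a restriction of the following form:

(a) there are $r\ge3$ dimensions, and the scheme consists of all proper subsets of $[r]$.

If $\Delta$ is conformal and has type IV, then $G_\Delta$ is not a threshold graph. Each of the three forbidden induced subgraphs has a perfect matching and no triangle. We obtain a restriction of the following form:

(b) there are $r=4$ dimensions, and the scheme contains $\{1,2\}$ and $\{3,4\}$ but no set of size three.

**Lemma 7** *In cases (a) and (b), it is NP-hard to decide whether there is a solution of cardinality greater than $r+13$. This holds for binary tensors with $\theta=1/q$, where the integer $q\le N^2$ is part of the input.*

*Proof* See Appendix F. □

Statement 4 follows from Lemmas 7 and 1. This completes the proof of Theorem 2.

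## 6 Symmetry adaptations

Georgii et al. (2011) also treat tensors that are symmetric in a group of dimensions. A cluster then uses the same instance set in all dimensions of the group. Entries with a repeated instance are ignored, and equivalent entries are counted once. Such a cluster is balanced if it has at least one entry and, for each of its instances, the entries containing that instance have a non-negative sum.

For $n=3$, symmetry in two dimensions describes a collection of weighted networks. Symmetry in all three describes a weighted 3-uniform hypergraph.

**Corollary 1** *Statement 1 of Theorem 1 holds in both symmetric settings.*

*Proof* Take the array from the proof of Theorem 1, multiply it by $N^2$, and merge the instance sets of the dimensions in the group. Give every newly arising entry the value $-1$.

A balanced symmetric cluster contains a positive entry, so it meets all three original dimensions. Discarding the new entries can only increase its slice sums. It is therefore balanced in the original array.

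Conversely, the cluster given by a clique has slice sums of at least $N^2$ after scaling, by Lemma 2. Each slice gains fewer than $N^2$ new entries, so this cluster remains balanced. □

## 7 Discussion

For weighted tensors of order at least three, balance constraints cannot be built into the search with an output-polynomial guarantee unless P = NP. This is true for every algorithm, however much memory it uses. Under the same assumption, Theorem 2 identifies exactly the schemes for which such a guarantee is possible.

The restrictions in the lower bounds have a reason. For type III, the bound (2) shows that $\mathrm{LARGE}(\Delta)$ cannot be NP-hard at logarithmic precision unless NP has quasi-polynomial algorithms. The same applies to binary data at a fixed threshold, for every scheme. A dense binary cluster has a fiber along dimension $i$ with at least $\theta|U_i|$ ones, and every non-empty set of these ones is a solution. The algorithm of Sect. 5.4 therefore works with $g=\lceil nm/\theta\rceil$.

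One finer question remains open. If three constrained dimensions are pairwise non-adjacent, Theorem 1 excludes output-polynomial time at logarithmic precision unless FPT = W[1]. We do not know whether this also holds for the other schemes of type III, the smallest of which is the scheme of Lemma 4.

## Appendix A: Proof of Lemma 2

We have $a_\ell=3d^2a_{\ell+1}$ and, for $\ell\ge2$, $2\le\nu_\ell\le d^2$. So the correction entry of level $\ell$ has a value between $-2a_\ell$ and $-2a_{\ell+1}$. In particular, every level-$\ell$ entry other than the link has value at most $-2a_{\ell+1}$. For $\ell\ge2$, equation (1) shows that the level-$\ell$ entries through an instance of level $\ell$ sum to $-\sigma_\ell$.

*The whole array.* The slice of a hub contains the value $a_0$ and fewer than $d^2$ negative values, each of modulus at most $2a_2$. Its sum is positive.

Now let $u$ have level $\ell\ge1$. The level-$\ell$ entries through $u$ have a positive sum if $\ell=1$ or $\ell=L$, and sum $-1$ otherwise. If $\ell<L$, the entries of higher level through $u$ are the link $e_{\ell+1}$ and ordinary entries. They sum to at least

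$$a_{\ell+1}-2d^2a_{\ell+2}=d^2a_{\ell+2}>1 .$$

Hence all slice sums are positive.

*Other clusters.* Let $U$ be balanced. Each of its instances lies in a link contained in $U$, because all other entries are negative. An instance of level $\ell\ge1$ lies in no links except $e_\ell$ and, if $\ell<L$, $e_{\ell+1}$. Both contain the whole of level $\ell$. Thus $U$ consists of some hubs and a set $\Lambda\subseteq\{1,\dots,L\}$ of complete levels. We may assume that $\Lambda\neq\emptyset$.

We claim:

(∗) If $\ell\in\Lambda$, $\ell\ge2$, and $U$ contains an entry of level at most $\ell$, then $U$ contains $e_\ell$.

To see this, substitute an instance $u$ of level $\ell$ into that entry. The result is a level-$\ell$ entry of $U$ through $u$. If $U$ does not contain $e_\ell$, this entry has value at most $-2a_{\ell+1}$, while the positive values in the slice of $u$ total at most $a_{\ell+1}$. This contradicts balance.

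Let $\lambda=\min\Lambda$ and $\mu=\max\Lambda$. The cluster contains $e_\lambda$ or $e_{\lambda+1}$, so (∗) applies to every $\ell\in\Lambda$ with $\ell>\lambda$. It gives $\ell-1\in\Lambda$. Hence $\Lambda=\{\lambda,\dots,\mu\}$.

If $|\Lambda|\le5$, each dimension of $U$ has at most two instances besides its hub, and we are done. Otherwise $U$ contains $e_{\lambda+1},\dots,e_{\lambda+5}$. It then contains all three hubs, and thus $e_0$. If $\lambda\ge2$, claim (∗) would give $\lambda-1\in\Lambda$. Therefore $\lambda=1$, and $U$ consists of all levels up to $\mu$. An instance of level $\mu$ has slice sum $-\sigma_\mu$ in $U$, which forces $\mu=L$.

## Appendix B: Proof of Lemma 3

*Type I.* The scheme consists of all subsets of one set $I$. If $|U_i|>1$ for some $i\in I$, remove the first instance of the first such dimension. The remaining $I$-slices are unchanged. If there is no such $i$, then $\Delta$-balance is the same as density for $U$ and its subclusters, and Fact 1 applies.

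*No other reduction maps.* If $\Delta$ is not of type I, there is a set $J\notin\Delta$ with $|J|\ge2$ whose proper subsets all belong to $\Delta$. Give each dimension in $J$ two instances, numbered 0 and 1, and each other dimension one instance. Let the entry $z$ have the value $(-1)^{\sum_{j\in J}z_j}$.

Every member of $\Delta$ omits a dimension of $J$, so the whole array is $\Delta$-balanced. After removing an instance from a dimension $j\in J$, the $(J\setminus\{j\})$-slices are single entries, and one of them is negative.

*Type II.* The maximal members of $\Delta$ are $I\cup\{i\}$ and $I\cup\{j\}$, with distinct $i,j\notin I$. As above, we can remove an instance if some dimension in $I$ has more than one. So assume that these dimensions are singletons in $U$. If also $|U_i|=|U_j|=1$, Fact 1 applies.

Otherwise, form the complete bipartite graph on $S=U_i\cup U_j$, where $|S|\ge3$. The weight of an edge is the sum of the entries of $U$ that contain both its ends. Keep all other dimensions of $U$ unchanged. Then a subset of $S$ that meets both sides defines a solution exactly if all weighted degrees within the subset are non-negative.

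Choose a partition $S=X\cup Y$ into non-empty parts with minimum cut weight and, subject to this, with $|X|$ minimum. Then $|Y|\ge2$. In a part with at least two vertices, each vertex has at least as much weight to its own part as to the other, since otherwise moving it would improve the cut. The two amounts have a non-negative sum, so the degree within the part is non-negative.

Suppose that $|X|\ge2$. If a part lay within one side of the graph, the cut weight would be the sum of its non-negative degrees in $S$. A single one of its vertices would then give a cut that is no heavier, contrary to the choice of $X$. So both parts define solutions, and $U$ is their union.

Suppose that $|X|=1$. If $Y$ meets both sides, it defines a solution with one instance less. Otherwise the graph is a star with non-negative weights, and any leaf can be removed.

## Appendix C: Proof of Lemma 4

*Encoding a formula.* This step is also used in Appendix F. Take a 3-CNF formula. By adding unused variables and repeating clauses, we may assume that it has $p$ variables and $p$ clauses, where $p\ge7$ is prime.

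We start from a base array, whose instances we call *positions*. Some positions represent variables, and some positions in another dimension represent clauses. A variable position is replaced by two copies, labeled with the truth values. A clause position is replaced by three copies, labeled with its literals. Every other position keeps one copy.

A truth value and a literal *clash* if that value of the variable falsifies the literal. A clash-free set that contains a copy of every position yields a satisfying assignment. Conversely, a satisfying assignment yields such a set with exactly one copy of every position.

*Construction.* Let $L=2p+1$. Dimension 1 consists of the *rows* $1,3,\dots,L$. Dimension 2 consists of the *columns* $2,4,\dots,L-1$. Dimension 3 consists of the *layers* 0 and 1. The constraints concern the slice of each row, and the fiber of each column in each layer.

The *home layer* of column $t$ is $(t/2)\bmod 2$, and the other layer is its *away layer*. In this appendix, put $a_t=(5L)^{L+4-t}$. Let $\phi(t)=t+3$ for $t\le L-3$, and $\phi(L-1)=1$. For a row $s$ and a column $t$, the base values are

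$$
A(s,t,\text{home})=\begin{cases}a_{\max(s,t)}&\text{if }|s-t|=1,\\-5a_{\max(s,t)+1}&\text{otherwise,}\end{cases}
$$

$$
A(s,t,\text{away})=\begin{cases}a_{t+4}&\text{if }s=\phi(t),\\-5a_{s+1}&\text{if }s\ge t+5,\\-1&\text{otherwise.}\end{cases}
$$

Each constrained fiber or row contains a value $a_j$ and fewer than $L$ negative values, all of modulus at most $5a_{j+1}$. Here $j=t$ for a home fiber, $j=t+4$ for an away fiber, $j=s$ for a row $s\ge3$, and $j=2$ for row 1. Since $a_j=5La_{j+1}$, the whole base array is a solution.

Let the columns represent the variables and the rows $3,\dots,L$ the clauses. Entries that contain a clash get a negative value whose modulus exceeds the sum of all positive values. All other entries inherit their base value. A satisfying assignment then gives a solution of cardinality $L+2\ge17$.

*Two rules.* Conversely, let $U$ be a solution. It contains no clash. Call a position *present* if $U$ contains a copy of it.

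(R1) If a row $s\ge3$ has an entry of value $-5a_{s+1}$ in $U$, then column $s-1$ and its home layer are present.

Indeed, apart from the home entries in column $s-1$, a copy of row $s$ has at most four positive entries. They lie in columns $s+1$ and $s-3$, and each has value $a_{s+1}$.

(R2) If a column $t$, its home layer and some row $s<t$ are present, then row $t-1$ is present.

Otherwise a home fiber of column $t$ contains the value $-5a_{t+1}$, while its positive values total at most $3a_{t+1}$.

*Clusters with both layers.* If column $t$ is present, its away fiber forces row $\phi(t)$ to be present. For $t\le L-3$, the home entry in row $t+3$ and column $t$ has value $-5a_{t+4}$. By (R1), column $t+2$ is present. Repeating this argument, we reach column $L-1$, and hence row 1.

A copy of row 1 has a home entry of value $-5a_L$ in column $L-1$. This outweighs its at most two away entries of value $a_{L+3}$. Its only other positive entries lie in column 2, so column 2 is present. By the preceding paragraph, all columns are present, and so is row $L=\phi(L-3)$. Rule (R2) supplies all remaining rows. Hence the formula is satisfiable.

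*Clusters with one layer $z$.* Consider the blocks

$$B_t=\{t-2,\,t-1,\,t,\,t+1\}\cap\{1,\dots,L\}$$

for even $t$ with $t/2\equiv z\pmod 2$. Every positive entry of layer $z$ has its row and column in one block, except possibly for the entries in row 1 and column $L-1$.

Suppose that $U$ has positive entries within two blocks $B_{t'}$ and $B_t$, where $t'<t$. The first block provides a present row $s_0\le t-3$ and a present column $t_0$. If $z$ is the home layer of $t_0$, then $t_0\le t-4$; otherwise $t_0\le t-6$. In both cases, $A(s,t_0,z)=-5a_{s+1}$ for the rows $s\in B_t$.

The home layer of column $t-2$ is absent, so row $t-1$ is absent by (R1). Then column $t$ is absent by (R2), and row $t+1$ is absent by (R1). So $B_t$ contains no present row, a contradiction.

Every instance of $U$ lies in a positive entry of $U$. All present rows and columns therefore belong to one block or to $\{1,L-1\}$. This leaves at most three rows and three columns, so the cardinality of $U$ is at most $3\cdot3+3\cdot2+1=16$.

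## Appendix D: Proof of Lemma 5

We use induction on $n$. For $n=1$, any $m$ members of $E$ will do. Let $n\ge2$ and $\tau=R_{n-1}(2n\beta,m)$. Call an instance *heavy* if it lies in at least $\tau$ members of $E$.

Suppose that at least half of the members of $E$ contain a heavy instance. Then, for some dimension, the slices of its heavy instances contain at least $|E|/(2n)$ members. These slices are disjoint and have total cost at most $\beta|E|$. So one of them has cost at most $2n\beta$ times the number of members it contains. The induction hypothesis applies to this slice.

Otherwise, the set $E'$ of members without heavy instances satisfies $|E'|\ge|E|/2$. Draw $f_1,\dots,f_m$ independently and uniformly from $E'$. A sample contains any given instance with probability at most $\eta=2\tau/|E|$. The probability that some two samples share an instance is therefore at most

$$\binom m2 n\eta\le\frac{m^2n\tau}{|E|}\le\frac1{16}.$$

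Each entry of the span of the samples is described by a map $\pi:[n]\to[m]$: its $i$th coordinate is taken from $f_{\pi(i)}$. Constant maps give members of $E$, which have cost zero. A non-constant map produces any given entry with probability at most $\eta^2$, because two independent samples must each contain a prescribed instance. The expected cost of the span is thus at most

$$m^n\eta^2\beta|E|=\frac{4\beta m^n\tau^2}{|E|}\le\frac1{4n}.$$

By Markov's inequality, with positive probability the samples are pairwise disjoint and their span has cost less than 1.

## Appendix E: Proof of Lemma 6

Put $m_0=m$, $m_{r+1}=b\,R_n(2b,m_r)$ and $g(b,m)=n\,m_n$. For fixed $n$, this is a polynomial in $b$ and $m$. Let $U$ be a $\Delta$-balanced cluster of cardinality at least $g(b,m)$.

*Unconstrained dimensions.* Suppose that $|U_h|\ge m$ for an unconstrained dimension $h$. Some fiber of $U$ along $h$ has a non-negative sum, and so do its $m$ largest entries. Of any two complementary subsets of these $m$ entries, one has a non-negative sum. Counting the whole set, we obtain at least $2^{m-1}$ non-empty subsets with a non-negative sum. Each is a $\Delta$-balanced cluster, because its only constrained slice is the cluster itself. Its cardinality is at most $m+n-1\le nm$.

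From now on, assume that all unconstrained dimensions of $U$ have fewer than $m$ instances.

*Choice of dimensions.* At least one of the $n$ sizes $|U_h|$ is at least $m_n$. Hence one of the $n$ intervals $[m_r,m_{r+1})$, $0\le r<n$, contains none of them. Fix such an $r$, and let

$$J=\{h:|U_h|\ge m_{r+1}\}.$$

This set is non-empty and consists of constrained dimensions. Every dimension outside $J$ has fewer than $m_r$ instances in $U$.

The subgraph of $G_\Delta$ induced by $J$ is a threshold graph. In a construction sequence for it, let $i$ be the first vertex. Let $C$ be the set of later vertices that are joined to all their predecessors. Then $J\setminus C$ is an independent set, and $C\cup\{i\}$ is a clique. By conformality, $C\cup\{i\}\in\Delta$.

Restrict $U$ to one arbitrary instance in each dimension of $C$. Every $\{i\}$-slice of the resulting cluster is a $(C\cup\{i\})$-slice of $U$. It therefore has a non-negative sum and, since there are no zeros, contains a positive entry.

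*Choice of entries.* Divide the positive values into the $b$ classes $[2^e,2^{e+1})$, $0\le e<b$. For each of the slices just described, choose a class that carries at least a fraction $1/b$ of its positive total. At least $|U_i|/b\ge R_n(2b,m_r)$ slices choose the same class $e$. Keep only these slices, and let $E$ be the set of their entries in that class. Then $|E|\ge R_n(2b,m_r)$.

In the remaining cluster, the moduli of the negative values sum to at most the positive total. This total is at most $b\,2^{e+1}|E|$. Give each negative entry its modulus divided by $2^e$ as cost, and give all other entries cost zero. Lemma 5, with $\beta=2b$, yields a sunflower $F\subseteq E$ with $m_r$ members. The negative values in its span have total modulus less than $2^e$.

*The solutions.* A petal dimension of $F$ needs $m_r\ge2$ instances, so it belongs to $J\setminus C$. This set is independent. Hence every $I\in\Delta$ contains at most one petal dimension.

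Consequently, in the span of any non-empty $F'\subseteq F$, every $I$-slice with $I\in\Delta$ contains a member of $F'$. That member has value at least $2^e$, which outweighs all negative values. So the span of $F'$ is $\Delta$-balanced. Different subsets have different spans, as any petal dimension shows. The non-empty subsets of $m$ fixed members of $F$ give $2^m-1$ solutions of cardinality at most $nm$.

## Appendix F: Proof of Lemma 7

Take a formula with $p$ variables and $p$ clauses, where $p\ge7$ is prime, as in Appendix C. In each of the $r$ dimensions, the positions are the elements of $\mathbb Z_p$. Define

$$
\text{(a)}\quad Z=\{z\in\mathbb Z_p^r: z_1+\dots+z_r=0\},\qquad\theta=1/p,
$$

$$
\text{(b)}\quad Z=\{(x,\,y,\,x+y,\,x-y):x,y\in\mathbb Z_p\},\qquad\theta=1/p^2 .
$$

In case (a), any values of $r-1$ coordinates extend to exactly one member of $Z$. In case (b), the same is true for any two coordinates. So every constrained slice of the indicator array of $Z$ has average weight exactly $\theta$.

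Let the positions of dimension 1 represent the variables and those of dimension 2 the clauses, and introduce copies as in Appendix C. An entry has weight 1 if its positions form a member of $Z$ and it contains no clash. All other entries have weight 0. A satisfying assignment selects a copy of the indicator array. This is a solution of cardinality $rp>r+13$.

Conversely, let $U$ be a solution, and let $S_i\subseteq\mathbb Z_p$ be its set of present positions in dimension $i$. Every constrained slice of $U$ contains an entry of weight 1. Since $\{1,2\}$ belongs to the scheme, $U$ contains no clash.

In case (a), the fibers give

$$-\sum_{i\ne j}S_i\subseteq S_j\qquad\text{for every }j .$$

In case (b), the $\{1,2\}$-slices and the $\{3,4\}$-slices give

$$
S_1+S_2\subseteq S_3,\qquad S_1-S_2\subseteq S_4,\qquad \tfrac12(S_3+S_4)\subseteq S_1,\qquad \tfrac12(S_3-S_4)\subseteq S_2 .
$$

A sumset is at least as large as each of its summands. In both cases, all sets $S_i$ therefore have the same size, and $|S_1+S_2|=|S_1|$.

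If this size is 1, then $U$ has at most $2+3+(r-2)=r+3$ instances. Otherwise, take distinct $y,y'\in S_2$. Then $S_1+y=S_1+S_2=S_1+y'$, so $S_1$ is invariant under a non-zero translation. Since $p$ is prime, $S_1=\mathbb Z_p$. Hence every position is present, and the formula is satisfiable.
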